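# Spurious Blocks in Cross-correlation Screening under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual screening extracts dense blocks from a thresholded cross-correlation matrix and tests them against an Erdős–Rényi graph. When the variables within each data set are correlated, pure noise can pass this test. We prove a replacement for Gaussian data with any covariance matrix, in any dimension and for any sample size $n\ge4$. It holds simultaneously over all blocks whose true correlations vanish, so the block may be chosen by any algorithm. Up to a constant, it is the Erdős–Rényi bound with the block sizes in its denominators replaced by effective sizes computed from the data. In an asymptotic regime with equicorrelated variables, it is attained within a factor of 8. We deduce a uniform error bound for blocks that contain signal. We also find the minimax sample size, up to constants, for detecting a block under unknown covariance. That result uses exhaustive search, and its bounds match under stated conditions on the size and strength of the block. The main tool is an entropy inequality for data-dependent projections, which gives a nonlinear analogue of Chevet's inequality.

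## 1 Introduction

Joint analyses of two high-dimensional data sets, such as DNA methylation and gene expression, often report modules: a group of variables from each side with strong correlations between them. A module is found by searching an enormous number of candidates. Its interpretation therefore depends on how strong a module chance alone can produce.

Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^{n\times q}$ be the data, with sample cross-correlations $R_{ij}$. For a block $S\times T$ of size $k\times\ell$, let $\gamma_{S,T}$ be the fraction of its entries with $|R_{ij}|>\varepsilon$. Let $\widehat\gamma_0$ be the same fraction for the whole matrix. Graph Independence Dual Screening (GIDS), due to Park, Ye and Chen [16], accepts an extracted block when

$$
D(\gamma_{S,T}\|\widehat\gamma_0)>\frac{\log(ep/k)}{\ell}+\frac{\log(eq/\ell)}{k}+\frac{\log(1/\delta)}{k\ell},
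\tag{1}
$$

where $D$ is the binary Kullback–Leibler divergence. The justification treats the edges as independent. The next proposition shows that even weak correlation within the data sets invalidates it.

**Proposition 1.** *Let $\mathbf X$ and $\mathbf Y$ be independent, with i.i.d. Gaussian rows. Suppose that any two predictors have correlation $\theta_1$ and any two responses have correlation $\theta_2$. Put $L_1=\log(p/k)$, $L_2=\log(q/\ell)$ and $\mu=\sqrt{2\theta_2L_1}+\sqrt{2\theta_1L_2}$. Assume that $\theta_1,\theta_2\to0$ and*

$$
L_1,\ L_2,\ \mu,\ k\theta_1,\ \ell\theta_2,\ n\theta_1/L_1,\ n\theta_2/L_2\ \longrightarrow\ \infty .
$$

*Fix $\eta,\delta\in(0,1)$ and let $\varepsilon=(1-\eta)\mu/\sqrt{n-1}$. Then there is a random $k\times\ell$ block with $\gamma_{S,T}\to1$ in probability, and it satisfies (1) with probability tending to one.*

Earlier work treats several related questions. Spurious correlation has been studied for single pairs [5, 9], for hubs [11], and for one response against a selected set of predictors [10]. Large-average submatrices and submatrix detection are well understood when the entries are independent [3, 4, 13, 19]. The bimodule search of Dewaskar et al. [8] accounts for correlation within each data set through approximate permutation p-values, which test one variable against a given set.

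The closest general tool is Chevet's inequality [7]. For a Gaussian matrix with separable covariance, it controls *linear* block statistics uniformly over blocks. It does not cover edge counts, and it does not directly apply when some blocks are null and others are not.

We show that (1) can be repaired for every covariance matrix. Define the effective size of a set of variables by

$$
\kappa_S=\left\lfloor |S|/\widehat\lambda_S\right\rfloor ,
$$

where $\widehat\lambda_S$ is the largest eigenvalue of its sample correlation matrix. Let $\gamma_0$ be the probability that a null pair is an edge. For Gaussian data, with probability at least $1-\delta$, every null block with $\gamma_{S,T}>\gamma_0$ satisfies

$$
D(\gamma_{S,T}\|\gamma_0)\le C\left\{\frac{\log(ep/|S|)}{\kappa_T}+\frac{\log(eq/|T|)}{\kappa_S}+\frac{\log(1/\delta)}{\kappa_S\kappa_T}\right\}.
\tag{2}
$$

Throughout, $C$ is an absolute constant whose value may change.

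A union bound over blocks does not give (2). A fixed block behaves like $\kappa_S\kappa_T$ independent entries, but there are still $\binom pk\binom q\ell$ blocks. The union bound therefore loses factors $k/\kappa_S$ and $\ell/\kappa_T$, which can be arbitrarily large. Our proof follows one random entry of the selected block and bounds how far selection can change its law.

Section 2 describes the test. Section 3 states the assumption and results, and Section 4 discusses their limits. All proofs are in Section 5.

## 2 Methods

### 2.1 Bipartite Graph Structure and Null Blocks

Let $n\ge4$ and $d=n-1$. Identify the centered vectors in $\mathbb R^n$ with $\mathbb R^d$. Write $X_i,Y_j\in\mathbb R^d$ for the centered columns and $x_i,y_j$ for their normalizations, so that $R_{ij}=\langle x_i,y_j\rangle$.

A pair $(i,j)$ is *null* if its population correlation $\rho_{ij}$ is zero. A nonempty block is null if all its pairs are. For a Gaussian null pair, $R_{ij}$ has the law $\nu$ of one coordinate of a uniform point on $\mathbb S^{d-1}$. Thus $\gamma_0=\nu\{r:|r|>\varepsilon\}$.

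For a bounded measurable score $f$, define

$$
\bar f_{S,T}=\frac1{|S||T|}\sum_{i\in S,\,j\in T}f(R_{ij}),
\qquad
\Lambda_f(s)=\sup_{t\ge0}\left\{ts-\log\int e^{tf}\,d\nu\right\}.
$$

If $f(r)=I(|r|>\varepsilon)$, then $\Lambda_f(s)=D(s\|\gamma_0)$ for $\gamma_0\le s\le1$. If $f(r)=|r|I(|r|>\varepsilon)$, then $(|S||T|)^{1-\lambda}\bar f_{S,T}$ is the $\lambda$-density of [16].

### 2.2 Critical Values from Effective Sizes

Let

$$
r_S=\frac{\widehat\lambda_S}{|S|}=\Big\|\frac1{|S|}\sum_{i\in S}x_ix_i^\top\Big\|_{\rm op}
$$

be the share of variance explained by the first principal component of $S$. Then $\kappa_S=\lfloor1/r_S\rfloor$ and $r_S\le1/\kappa_S\le2r_S$. Orthogonal variables have $\kappa_S=|S|$, and identical variables have $\kappa_S=1$.

Put $L_S=\max\{1,\lceil\log(p/|S|)\rceil\}$. Define $r_T,\kappa_T,L_T$ in the same way, with $q$ in place of $p$. For $\delta\in(0,1)$, set

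$$
c=\log\frac1\delta+\sum_{h=\kappa_S,\kappa_T,L_S,L_T}\log\{h(h+1)\},
$$

$$
\alpha=\sqrt{\frac{L_S}{\kappa_T}}+\sqrt{\frac{2c}{\kappa_S\kappa_T}},
\qquad
\beta=\sqrt{\frac{L_T}{\kappa_S}} .
$$

The critical values are

$$
B_\tau(S,T;\delta)=\min\left\{\tau\big(\sqrt\alpha+\sqrt\beta\big)^4,\ L_S+L_T+c\right\},\qquad \tau=1,2.
$$

We have $\log\{h(h+1)\}\le h$ for positive integers $h$, and $(\sqrt\alpha+\sqrt\beta)^4\le8(\alpha^2+\beta^2)$. Hence $B_2$ is at most the right side of (2).

### 2.3 Stopping Criterion for Dual Screening

Fix a finite grid $\mathcal E$ of thresholds in advance.

1. Extract a block $S\times T$ and choose $\varepsilon\in\mathcal E$, using the data in any way.
2. Compute $\kappa_S$ and $\kappa_T$.
3. Accept the block if $\gamma_{S,T}>\gamma_0$ and $D(\gamma_{S,T}\|\gamma_0)>B_2(S,T;\delta/|\mathcal E|)$.

These steps may be repeated any number of times. The test uses only the variables in the block and requires no resampling.

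## 3 Theoretical Properties

### 3.1 Assumptions

For a set $H$ of responses, let $N(H)$ be the set of predictors that form null pairs with every member of $H$.

**Assumption 1.** The centered columns are nonzero almost surely. For every $H$ and every $O\in SO(d)$, the families $(x_{N(H)},Oy_H)$ and $(x_{N(H)},y_H)$ have the same law.

This holds whenever the rows of $(\mathbf X,\mathbf Y)$ are i.i.d. Gaussian with positive variances and any covariance, singular or not. Indeed, $Y_H$ is then rotation invariant and independent of $X_{N(H)}$. It also holds, with all pairs declared null, when $\mathbf Y$ has such Gaussian rows and $\mathbf X$ is any independent matrix with nonconstant columns.

### 3.2 Theoretical Results

The main result bounds all null blocks at once.

**Theorem 3.1.** *Suppose Assumption 1 holds. Fix a bounded measurable $f$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every null block satisfies*

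$$
\Lambda_f(\bar f_{S,T})\le B_2(S,T;\delta).
$$

In particular, (2) holds. The probability that the procedure of Section 2.3 ever accepts a null block is at most $\delta$, whatever associations exist elsewhere in the matrix.

The same argument applies to a matrix of z-scores with correlated rows and columns, and gives a better constant there.

**Theorem 3.2.** *Let $(Z_{ij})$ be centered Gaussian with $\operatorname{Cov}(Z_{ij},Z_{i'j'})=\Sigma_{1,ii'}\Sigma_{2,jj'}$, where $\Sigma_1,\Sigma_2$ are correlation matrices. Define $\bar f_{S,T}$ from $Z$, take $\nu=N(0,1)$, and compute the effective sizes from $\Sigma_1,\Sigma_2$. For fixed bounded measurable $f$, with probability at least $1-\delta$, every block satisfies*

$$
\Lambda_f(\bar f_{S,T})\le B_1(S,T;\delta).
$$

If an arbitrary mean matrix is added to $Z$, this bounds the number of false edges in every block simultaneously.

The next result shows how little the critical values can be lowered.

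**Proposition 2.** *The block of Proposition 1 satisfies*

$$
D(\gamma_{S,T}\|\gamma_0)\ge\{\omega(1-\eta)^2-o_P(1)\}\,B_2(S,T;\delta)
$$

*with $\omega=1/8$. If $\theta_2L_1/(\theta_1L_2)$ tends to $0$ or $\infty$, one may take $\omega=1/2$.*

*In the model of Theorem 3.2, take the same equicorrelations and limits, omit those involving $n$, and use the threshold $(1-\eta)\mu$. Then the corresponding statement holds for $B_1$, with $\omega=1/4$ and $\omega=1$ respectively.*

Thus Theorem 3.2 is asymptotically exact in this regime when one side dominates.

Theorem 3.1 also controls blocks that contain signal. Let $\mathcal F(k,\ell,a,b)$ be the family of $k\times\ell$ blocks whose *population* correlation matrices satisfy

$$
\lambda_{\max}(\Sigma_S)\le k/a,\qquad \lambda_{\max}(\Sigma_T)\le\ell/b .
$$

**Theorem 3.3.** *Let the rows of $(\mathbf X,\mathbf Y)$ be i.i.d. Gaussian with unit variances and any covariance, and suppose $d\ge\log(pq)$. Put $\widehat\sigma_{ij}=\langle X_i,Y_j\rangle/d$, $L_1=\log(ep/k)$ and $L_2=\log(eq/\ell)$. Then*

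$$
\mathbb E\max_{S\times T\in\mathcal F(k,\ell,a,b)}
\Big\{\frac1{k\ell}\sum_{S\times T}(\widehat\sigma_{ij}-\rho_{ij})^2\Big\}^{1/2}
\le C\Big\{\frac{1+L_1/b+L_2/a}{n}+\frac{L_1L_2}{n^2}\Big\}^{1/2}.
$$

Finally, we compare the test with all other tests. For i.i.d. Gaussian rows, consider

- $H_0$: $\mathbf X$ and $\mathbf Y$ are independent, with arbitrary covariances;
- $H_1$: some block in $\mathcal F(k,\ell,a,b)$ has $|\rho_{ij}|\ge\rho$ at all its entries.

**Theorem 3.4.** *Let $\Delta=(\log p)/b+(\log q)/a$.*

*(i) If $n\ge C(1+\Delta)/\rho^2$, then applying the criterion of Section 2.3 to all blocks, with $\mathcal E=\{\rho/2\}$ and $\delta=0.05$, gives a level $0.05$ test with power at least $0.95$ throughout $H_1$.*

*(ii) Suppose that $a,b$ are integers dividing $k,\ell$ respectively, that $k\le p^{1/3}$, $\ell\le q^{1/3}$, $ab\rho^2\le1/2$, and $p,q\ge C$. If $n\le\Delta/(24\rho^2)$, every level $0.05$ test has power at most $0.1$ at some law in $H_1$.*

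Under the conditions of (ii), and when $\Delta\ge1$, the minimax sample size therefore has order

$$
\frac1{\rho^2}\left(\frac{\log p}{b}+\frac{\log q}{a}\right).
$$

The cost of searching each data set is divided by the effective size of the block in the *other* data set. The rate ranges from $\log(pq)/\rho^2$ when $a=b=1$ to $\log(pq)/\rho$ when $a\asymp b\asymp1/\rho$.

## 4 Discussion

A large module need not carry more evidence than a small one. Under unknown covariance, its effective sizes determine how much it gains over a single pair. The form of the Erdős–Rényi criterion survives once this change is made.

The results have four limits.

- The exact constant is not determined. When the two sides are balanced, the first term in $B_2$ improves on the second only for effective sizes above about 16.
- Rejection under Theorem 3.1 shows only that the block is not entirely null. Theorem 3.3 says more, but it uses population effective sizes and an unspecified constant.
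- The power guarantee concerns exhaustive search. No claim is made that a greedy algorithm finds the block.
- The proof uses rotation invariance and does not cover general non-Gaussian data.

## References

1. Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
2. Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*
3. Bhamidi, S., Dey, P. and Nobel, A. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probab. Theory Related Fields*.
4. Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*.
5. Cai, T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.*
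6. Carlen, E., Lieb, E. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*
7. Chevet, S. (1978). Séries de variables aléatoires gaussiennes à valeurs dans $E\widehat\otimes_\varepsilon F$. *Séminaire sur la Géométrie des Espaces de Banach*.
8. Dewaskar, M., Palowitch, J., He, M., Love, M. and Nobel, A. (2023). Finding groups of cross-correlated features in bi-view data. *J. Mach. Learn. Res.*
9. Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B*.
10. Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.*
11. Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. *IEEE Trans. Inform. Theory*.
12. Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*
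13. Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.
14. Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
15. Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
16. Park, H., Ye, Z. and Chen, S. (2026). A fast screening approach for high-dimensional outcomes and high-dimensional predictors. arXiv:2606.03018.
17. Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory*.
18. Tkocz, T. (2012). An upper bound for spherical caps. *Amer. Math. Monthly*.
19. Sun, X. and Nobel, A. (2013). On the maximal size of large-average and ANOVA-fit submatrices in a Gaussian random matrix. *Bernoulli*.

## 5 Supplementary Materials

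Each variable below has a reference law. It is uniform on $\mathbb S^{d-1}$ or $SO(d)$, $\nu$ for a correlation, and standard Gaussian in the setting of Theorem 3.2. Write

$$
K(Z\mid W)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z\mid W)\,\|\,\text{reference law}\big).
$$

Further conditioning can only increase $K$. When $K$ is finite, $K(Z\mid W,\xi)-K(Z\mid W)$ is the conditional mutual information between $Z$ and $\xi$ given $W$.

Three known ideas enter the proof. Measuring selection bias by information follows [17]. The heat-flow argument, including its factor 2, follows the proofs of Brascamp–Lieb inequalities in [2, 6], where the projections are fixed. Conditioning on extra samples until the next one is uninformative is the device of [14, 15].

### 5.1 An Entropy Inequality for Data-dependent Projections

For a unit vector $a$, let $\varphi_a(z)=\langle z,a\rangle$ on $\mathbb S^{d-1}$, and let $\varphi_a(O)=O^\top a$ on $SO(d)$.

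**Lemma 5.1.** *Let $Z$ take values in one of these two spaces, with $K(Z\mid W,\xi)<\infty$. Let $a$ be a unit vector determined by $(W,\xi)$, and suppose that $\mathbb E[aa^\top\mid Z,W]\preceq rI$ almost surely. Then*

$$
\sqrt{K(\varphi_a(Z)\mid W,\xi)}
\le\sqrt{2rK(Z\mid W)}+\sqrt{K(Z\mid W,\xi)-K(Z\mid W)} .
$$

*For matrices with standard Gaussian reference law and $\varphi_a(G)=G^\top a$, the same holds with $r$ in place of $2r$, provided the conditional densities are bounded.*

*Proof.* By conditioning on $W$ and applying Minkowski's inequality, we may assume $W$ is constant. Consider the two compact spaces first. Spatial integrals are taken under the reference law.

*Geometry.* The rotations fixing $a$ act by isometries, on the left in the case of $SO(d)$. Their orbits are the level sets of $\varphi_a$. The gradient at $z$ of any smooth invariant function lies in the range of the following orthogonal projection $\Pi_a(z)$.

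On the sphere, $\Pi_a(z)$ projects onto $a-\langle a,z\rangle z$, and it is zero when $z=\pm a$. For a unit tangent vector $v$, we have $\langle v,a\rangle^2+\langle z,a\rangle^2\le1$. So, away from the poles,

$$
|\Pi_a(z)v|^2=\frac{\langle v,a\rangle^2}{1-\langle z,a\rangle^2}
\le\langle v,a\rangle^2+\langle z,a\rangle^2 .
$$

On $SO(d)$, write a tangent vector as $v=\Omega O$, with $\Omega$ skew-symmetric and $|v|^2=\|\Omega\|_F^2/2$. The directions tangent to the orbit are those with $\Omega a=0$. The projection onto their orthogonal complement sends $\Omega$ to $(\Omega a)a^\top-a(\Omega a)^\top$, so $|\Pi_av|^2=|\Omega a|^2$.

In both cases the hypothesis gives, for every fixed $z$ and tangent vector $v$,

$$
\mathbb E\big[|\Pi_a(z)v|^2\mid Z\big]\le2r|v|^2 .
\tag{3}
$$

*Fisher information.* For a smooth positive density $g$, let $\mathcal I(g)=\int g|\nabla\log g|^2$. Let $\bar g$ be the average of $g$ over the rotations fixing $a$. Invariance gives

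$$
\mathcal I(\bar g)=\int\langle\nabla\log\bar g,\nabla g\rangle
=\int g\,\langle\nabla\log\bar g,\Pi_a\nabla\log g\rangle
$$

and $\int g|\nabla\log\bar g|^2=\mathcal I(\bar g)$. By Cauchy–Schwarz,

$$
\mathcal I(\bar g)\le\int g\,|\Pi_a\nabla\log g|^2 .
\tag{4}
$$

*Heat flow.* Let $P_t$ be the heat semigroup, with kernel $p_t$. It commutes with averaging over isometries. For any density of finite entropy, de Bruijn's identity states that

$$
\int g\log g=\int_0^\infty\mathcal I(P_tg)\,dt .
$$

Let $g_\xi$ be the conditional density of $Z$ given $\xi$, and let $g=\mathbb Eg_\xi$. Put $V_\xi=\nabla\log P_tg_\xi$ and $V=\nabla\log P_tg$. For vector fields $U$ depending on $(t,\xi)$, define

$$
\|U\|_*^2=\int_0^\infty\mathbb E\int (P_tg_\xi)\,|U|^2\,dt .
$$

Since $K(\varphi_a(Z)\mid\xi)=\mathbb E\int\bar g_\xi\log\bar g_\xi$, inequality (4) gives

$$
\sqrt{K(\varphi_a(Z)\mid\xi)}\le\|\Pi_aV_\xi\|_*\le\|\Pi_aV\|_*+\|V_\xi-V\|_* .
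$$

The field $V$ is deterministic. By (3),

$$
\mathbb E\big[P_tg_\xi(z)|\Pi_aV(z)|^2\big]
=\mathbb E\big[p_t(Z,z)|\Pi_aV(z)|^2\big]
\le2r\,P_tg(z)|V(z)|^2 .
$$

Hence $\|\Pi_aV\|_*^2\le2rK(Z)$. Also $\mathbb E[(P_tg_\xi)V_\xi]=(P_tg)V$, so expanding the square gives

$$
\|V_\xi-V\|_*^2=K(Z\mid\xi)-K(Z).
$$

This proves the compact cases.

In the Gaussian case, use the Ornstein–Uhlenbeck semigroup. Take $\Pi_aU=aa^\top U$, and let $\bar g$ be the conditional expectation of $g$ given $\varphi_a$ under the reference law. This averaging commutes with the semigroup. Moreover, $\nabla\bar g$ is the conditional expectation of $\Pi_a\nabla g$, which gives (4). Inequality (3) holds with $r$ in place of $2r$, and the rest is unchanged. ∎

### 5.2 Proof of Theorem 3.1

Apply one independent uniform rotation to all the vectors $x_i,y_j$. This changes no sample correlation and preserves Assumption 1. We may therefore assume that the data law $P$ is invariant under common rotations.

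Fix positive integers $\kappa_1,\kappa_2,L_1,L_2$. Consider the null blocks with

$$
(\kappa_S,\kappa_T,L_S,L_T)=(\kappa_1,\kappa_2,L_1,L_2).
$$

The quantities $c,\alpha,\beta,B_2$ are constant on this class. Let $\mathcal B$ be the event that some block in the class violates the theorem. The numbers $e^{-c}$ sum to $\delta$ over all classes, so it suffices to show that $P(\mathcal B)\le e^{-c}$. Suppose this fails.

Define a new law $Q$ as follows. Draw the data from $P(\cdot\mid\mathcal B)$, and let $S\times T$ be the first violating block of the class in a fixed ordering. Given the data, draw $I$ uniformly from $S$ and $J_1,J_2,\dots$ uniformly from $T$, all independently. The selection depends only on sample correlations, so $Q$ is also invariant under common rotations.

Under $Q$,

$$
\mathbb E[x_Ix_I^\top\mid\text{data}]\preceq \kappa_1^{-1}I_d,
\qquad
\mathbb E[y_{J_1}y_{J_1}^\top\mid\text{data}]\preceq\kappa_2^{-1}I_d .
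\tag{5}
$$

Write $J^m=(J_1,\dots,J_m)$ and $y^m=(y_{J_1},\dots,y_{J_m})$. Define, under $Q$,

$$
D_*=K(R_{IJ_1}),\qquad A_m=K(x_I\mid I,J^m,y^m).
$$

We will show that $D_*\le B_2$.

**Step 1: an upper bound for $A_m$.** Let $O$ be an independent uniform rotation, and put

$$
W=\big(J^m,\ x_{N(J^m)},\ O^\top y^m\big).
$$

Let $P_0$ be the law under which the data follow $P$, the indices $J^m$ are uniform on $[q]^m$, and $O$ is uniform, all independently. By Assumption 1, the conditional law of $W$ given $O$ under $P_0$ does not depend on $O$. Hence $O$ is uniform given $W$ under $P_0$.

The $Q$-law of $(\text{data},J^m,O)$ has density at most $e^{c+mL_2}$ with respect to $P_0$. Data processing and the chain rule give

$$
K(O\mid W)\le c+mL_2 .
$$

Given the data, $J^m$ and $O$, the index $I$ is uniform on $S$. Its conditional Shannon entropy given $(W,O)$ is therefore at least $\mathbb E\log|S|$. It follows that

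$$
K(O\mid W,I)-K(O\mid W)\le\log p-\mathbb E\log|S|\le L_1 .
$$

Because the block is null, $I\in N(J^m)$, so $x_I$ is determined by $(W,I)$. By (5), Lemma 5.1 applies on $SO(d)$ with $\xi=I$ and $a=x_I$. It yields

$$
\sqrt{K(O^\top x_I\mid W,I)}\le\sqrt{2(c+mL_2)/\kappa_1}+\sqrt{L_1}.
$$

Dropping $x_{N(J^m)}$ from the conditioning can only decrease the left side. By rotation invariance, $(O^\top x_I,O^\top y^m,I,J^m)$ has the same law as $(x_I,y^m,I,J^m)$. Therefore

$$
\sqrt{A_m}\le u+v\sqrt m,
\qquad
u=\sqrt{L_1}+\sqrt{2c/\kappa_1},\quad v=\sqrt{2L_2/\kappa_1}.
\tag{6}
$$

**Step 2: from $A_m$ to a single entry.** For $h\ge0$, apply Lemma 5.1 on the sphere with

$$
Z=x_I,\qquad W=(I,J^h,y^h),\qquad \xi=(J_{h+1},y_{J_{h+1}}),\qquad a=y_{J_{h+1}} .
$$

Its hypothesis follows from (5), because $J_{h+1}$ is independent of $(I,J^h)$ given the data. The variable $R_{IJ_{h+1}}$ has the same law as $R_{IJ_1}$. With $w=\sqrt{2/\kappa_2}$, we obtain

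$$
\sqrt{D_*}\le w\sqrt{A_h}+\sqrt{A_{h+1}-A_h}.
$$

The sequence $(A_h)$ is nonnegative and nondecreasing. So for each $m\ge1$, some $h<m$ has $A_{h+1}-A_h\le A_m/m$. By (6),

$$
\sqrt{D_*}\le w\sqrt{A_{m-1}}+\sqrt{A_m/m}
\le wu+wv\sqrt{m-1}+\frac u{\sqrt m}+v .
$$

Choose $m=\lceil u/(wv)\rceil$. The right side is then at most $wu+v+2\sqrt{wuv}$. Since $wu=\sqrt2\,\alpha$ and $v=\sqrt2\,\beta$,

$$
D_*\le2\big(\sqrt\alpha+\sqrt\beta\big)^4 .
$$

For the other term in $B_2$, compare the $Q$-law of $(\text{data},I,J_1)$ with $P$ and independent uniform indices. Its density is at most $e^{c+L_1+L_2}$. Every null entry has law $\nu$ under $P$, so $D_*\le c+L_1+L_2$. Thus $D_*\le B_2$.

**Step 3: the contradiction.** Since $\Lambda_f$ is nondecreasing, $\{s:\Lambda_f(s)>B_2\}$ is a half-line. It contains $\bar f_{S,T}$ almost surely under $Q$, and hence contains the mean $\mathbb E_Qf(R_{IJ_1})$.

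On the other hand, the variational formula for relative entropy gives

$$
t\,\mathbb E_Qf(R_{IJ_1})-\log\int e^{tf}\,d\nu\le D_*\le B_2
$$

for every $t\ge0$. This is a contradiction. ∎

### 5.3 Proof of Theorem 3.2

Choose deterministic unit vectors $x_i$ and $y_j$ with Gram matrices $\Sigma_1$ and $\Sigma_2$. Then we may write $Z_{ij}=x_i^\top Gy_j$ for a standard Gaussian matrix $G$.

Define the classes, the event $\mathcal B$ and the law $Q$ as in Section 5.2, with $G$ as the data. Put $D_*=K(Z_{IJ_1})$ and $A_m=K(G^\top x_I\mid I,J^m)$. All conditioning variables take finitely many values, so all conditional densities are bounded.

As before, $K(G\mid J^m)\le c+mL_2$, and conditioning on $I$ adds at most $L_1$. The Gaussian case of Lemma 5.1 gives

$$
\sqrt{A_m}\le\sqrt{(c+mL_2)/\kappa_1}+\sqrt{L_1}.
$$

Apply the same lemma to the vector $G^\top x_I$, with $W=(I,J^h)$ and $\xi=J_{h+1}$. This gives

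$$
\sqrt{D_*}\le\sqrt{A_h/\kappa_2}+\sqrt{A_{h+1}-A_h}.
$$

The calculation in Step 2 now applies with $wu\le\alpha$ and $v=\beta$. The bound $D_*\le c+L_1+L_2$ is unchanged. Hence $D_*\le B_1$, and Step 3 completes the proof. ∎

### 5.4 Proofs of Propositions 1 and 2

We use the spherical cap bound $\gamma_0\le2e^{-d\varepsilon^2/2}$ [1, 18] and the elementary inequality

$$
D(\gamma\|\gamma_0)\ge\gamma\log(1/\gamma_0)-\log2 .
\tag{7}
$$

After scaling, write

$$
X_i=\sqrt{\theta_1}\,F+\sqrt{1-\theta_1}\,\xi_i,
\qquad
Y_j=\sqrt{\theta_2}\,F'+\sqrt{1-\theta_2}\,\zeta_j ,
$$

with independent standard Gaussian vectors in $\mathbb R^d$. Let $e=F/|F|$ and $e'=F'/|F'|$. Let $S$ index the $k$ largest values of $s_i=\langle\xi_i,e'\rangle$, and let $T$ index the $\ell$ largest values of $t_j=\langle\zeta_j,e\rangle$. Draw $(I,J)$ uniformly from $S\times T$.

We have $\mathbb P(s_I>z)\le(p/k)\,\mathbb P(N(0,1)>z)$. For fixed $\eta'\in(0,1)$, the number of $s_i$ above $(1-\eta')\sqrt{2L_1}$ is binomial with mean much larger than $k$. Hence

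$$
s_I=(1+o_P(1))\sqrt{2L_1},\qquad \frac1k\sum_{i\in S}s_i^2=O_P(L_1),
$$

and likewise for $t_J$.

The components $\xi_i-s_ie'$ and $\zeta_j-t_je$ are unaffected by the selection. Since $L_1,L_2=o(d)$,

$$
\langle\xi_I,\zeta_J\rangle=O_P\big(\sqrt{L_1L_2/d}+\sqrt{L_1}+\sqrt{L_2}+\sqrt d\big)=O_P(\sqrt d).
$$

Also $\langle F,F'\rangle=O_P(\sqrt d)$. The remaining two terms of $\langle X_I,Y_J\rangle$ sum to $(1+o_P(1))\mu\sqrt d$. Both $|X_I|$ and $|Y_J|$ equal $(1+o_P(1))\sqrt d$. Thus $\sqrt d\,R_{IJ}/\mu\to1$ in probability, and so $\gamma_{S,T}\to1$.

By (7),

$$
D(\gamma_{S,T}\|\gamma_0)\ge\{(1-\eta)^2-o_P(1)\}\,\mu^2/2 .
\tag{8}
$$

Markov's inequality gives $\widehat\gamma_0=O_P(\gamma_0)$, so (8) also holds with $\widehat\gamma_0$. The right side of (1) is $o(\mu^2)$, because $k\theta_1$ and $\ell\theta_2$ diverge. This proves Proposition 1.

For Proposition 2, split the matrix $X_S$ into its $F$ part, its $e'$ part and the Gaussian remainder. This gives

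$$
\frac{\|X_S\|_{\rm op}}{\sqrt{kd}}
\le(1+o_P(1))\sqrt{\theta_1}+O_P\big(\sqrt{L_1/d}+k^{-1/2}+d^{-1/2}\big)
=(1+o_P(1))\sqrt{\theta_1}.
$$

Fix $\eta'>0$. By projecting away from $e$ and $e'$, the expected fraction of $i\in S$ with $|X_i|^2<(1-\eta')d$ is exponentially small in $d$, and hence is $o(\theta_1)$. These columns contribute at most their fraction to $r_S$. Therefore $r_S\le(1+o_P(1))\theta_1$, and similarly $r_T\le(1+o_P(1))\theta_2$.

Put $\alpha_0=\sqrt{\theta_2L_1}$ and $\beta_0=\sqrt{\theta_1L_2}$. Since $c/(\kappa_S\kappa_T)=o_P(\mu^2)$,

$$
B_2\le(2+o_P(1))\big(\sqrt{\alpha_0}+\sqrt{\beta_0}\big)^4,
\qquad \mu^2/2=(\alpha_0+\beta_0)^2 .
$$

The ratio $(\sqrt{\alpha_0}+\sqrt{\beta_0})^4/(\alpha_0+\beta_0)^2$ is at most 4. It tends to 1 when $\alpha_0/\beta_0$ tends to $0$ or $\infty$. Together with (8), this proves the first part.

In the model of Theorem 3.2, write

$$
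Z_{ij}=\sqrt{\theta_1\theta_2}\,g+\sqrt{(1-\theta_1)\theta_2}\,s_i+\sqrt{\theta_1(1-\theta_2)}\,t_j+\sqrt{(1-\theta_1)(1-\theta_2)}\,g_{ij}
$$

with independent standard normal variables. Selecting the largest $s_i$ and $t_j$ gives $Z_{IJ}/\mu\to1$, and hence (8). Here $\kappa_S\sim1/\theta_1$ and $\kappa_T\sim1/\theta_2$. The same comparison with $B_1$ finishes the proof. ∎

### 5.5 Proof of Theorem 3.3

Let $\Phi(M)$ be the maximum of $\|M_{S,T}\|_F/\sqrt{k\ell}$ over the family. It is a seminorm. Write $X,Y$ for the centered data matrices, each with $d$ rows, and let $(X',Y')$ be an independent copy.

With $X^\pm=(X\pm X')/\sqrt2$ and $Y^\pm=(Y\pm Y')/\sqrt2$,

$$
X^\top Y-X'^\top Y'=(X^+)^\top Y^-+(X^-)^\top Y^+ .
$$

Each term on the right has the law of $X^\top Y'$. By Jensen's inequality, the expectation in the theorem is at most $2\,\mathbb E\Phi(X^\top Y')/d$. This is the usual Gaussian decoupling.

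Let $R'$ be the sample correlation matrix between $X$ and $Y'$. Since $d\ge\log(pq)$, both $\mathbb E\max_i|X_i|^2$ and $\mathbb E\max_j|Y'_j|^2$ are at most $Cd$. Independence and Cauchy–Schwarz give

$$
\mathbb E\Phi(X^\top Y')/d\le C\{\mathbb E\Phi(R')^2\}^{1/2}.
$$

Every block of $R'$ is null, so Theorem 3.1 applies with $f(r)=r^2$. The even moments of $\sqrt d\,r$ under $\nu$ are at most the Gaussian ones. Thus $\int e^{dr^2/4}d\nu\le\sqrt2$, and $\Lambda_f(s)\ge ds/4-1$. Bounding $B_2$ by the right side of (2) and integrating over $\delta$ gives

$$
d\,\mathbb E\Phi(R')^2\le C\big(1+L_1\,\mathbb E\max_Tr_T+L_2\,\mathbb E\max_Sr_S\big),
\tag{9}
$$

where the maxima run over the sets occurring in the family.

It remains to bound these maxima. For a standard Gaussian matrix $G$ with $d$ rows and a bounded set $\mathcal U$, Chevet's inequality and Gaussian concentration give

$$
\mathbb E\sup_{u\in\mathcal U}|Gu|^2
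\le C\Big\{d\sup_{u\in\mathcal U}|u|^2+\big(\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle\big)^2\Big\},
\tag{10}
$$

where $g$ is a standard Gaussian vector.

Write $X_i=Gu_i$ with unit vectors $u_i$. Let $\mathcal U$ consist of the vectors $k^{-1/2}\sum_{i\in S}z_iu_i$ with $|z|=1$ and $S$ in the family. Its squared radius is at most $1/a$. By Jensen's inequality,

$$
\mathbb E\max_S\frac1k\sum_{i\in S}\langle g,u_i\rangle^2
\le4\,\mathbb E\log\Big(\frac1k\sum_{i=1}^pe^{\langle g,u_i\rangle^2/4}\Big)\le4L_1 .
$$

So (10) gives $\mathbb E\max_S\|X_S\|_{\rm op}^2/k\le C(d/a+L_1)$.

The probability that some $|X_i|^2$ is below $e^{-5}d$ is at most $pe^{-2d}\le1/d$. Since $r_S\le1$ always,

$$
\mathbb E\max_Sr_S\le C(1/a+L_1/d).
$$

The same argument applies to $T$. Substituting into (9) proves the theorem. ∎

### 5.6 Proof of Theorem 3.4

**(i)** The level follows from Theorem 3.1. For the power, scale all variances to one and let $S\times T$ be the block specified by $H_1$.

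Since $|R_{ij}|\le1$, we have $|R_{ij}-\widehat\sigma_{ij}|\le\big|1-|X_i||Y_j|/d\big|$. Hence $\mathbb E(R_{ij}-\rho_{ij})^2\le C/d$. If the constant in (i) is large enough, Markov's inequality gives $\gamma_{S,T}\ge1/2>\gamma_0$ with probability at least $0.98$. On that event, (7) gives

$$
D(\gamma_{S,T}\|\gamma_0)\ge d\rho^2/16-2 .
$$

Apply (10) to the single set $S$, for which the Gaussian width is at most 1. Treating the columns with $|X_i|^2<d/2$ separately gives

$$
\mathbb Er_S\le\frac{2\,\mathbb E\|X_S\|_{\rm op}^2}{kd}+\mathbb P(\chi_d^2<d/2)\le C\Big(\frac1a+\frac1d\Big),
$$

and similarly for $T$. So, with probability at least $0.98$,

$$
B_2\le C\{1+\Delta+\log(pq)/d\}.
$$

For $j\in T$, positive semidefiniteness gives

$$
k\rho^2\le\sum_{i\in S}\rho_{ij}^2\le\lambda_{\max}(\Sigma_S)\le k/a .
$$

Thus $\rho^2\le1/a$, and likewise $\rho^2\le1/b$. It follows that $\log(pq)\le\Delta/\rho^2\le d$, so $B_2\le C(1+\Delta)$. The block is therefore accepted with probability at least $0.95$ when the constant in (i) is large enough.

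**(ii)** We use the second-moment method for sparse regression, as in [12]. By symmetry, assume $(\log p)/b\ge\Delta/2$. Let $M=\lfloor p/k\rfloor$.

Take independent standard normal variables $\xi_{gh}$, for $g\le a$ and $h\le M$, and make $k/a$ predictors equal to each one. Take further independent standard normal variables $\zeta_1,\dots,\zeta_b$, and make $\ell/b$ responses equal to each one. All remaining variables are independent noise. This defines a law $P_0$ in $H_0$.

For $\mathbf h\in[M]^a$, define $P_{\mathbf h}$ by setting $\operatorname{Cov}(\xi_{g h_g},\zeta_j)=\rho$ for all $g,j$, with the other covariances unchanged. This is a valid covariance because $ab\rho^2\le1/2$. The resulting $k\times\ell$ block has largest within-set eigenvalues $k/a$ and $\ell/b$, so $P_{\mathbf h}\in H_1$.

Let $\mathcal L_{\mathbf h}$ be the likelihood ratio for $n$ observations, and let $V=\#\{g:h_g=h'_g\}$. Only $b^{-1/2}\sum_j\zeta_j$ is correlated with the predictors, and its nonzero correlations equal $\rho\sqrt b$. Gaussian integration gives

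$$
\mathbb E_0[\mathcal L_{\mathbf h}\mathcal L_{\mathbf h'}]=(1-b\rho^2V)^{-n}\le e^{2nb\rho^2V}.
$$

For independent uniform $\mathbf h,\mathbf h'$, the overlap $V$ is $\operatorname{Binomial}(a,1/M)$. The assumptions give $2nb\rho^2\le(\log p)/6$, $a\le p^{1/3}$ and $M\ge p^{2/3}/2$. The likelihood ratio of the uniform mixture therefore has second moment at most

$$
\exp\big(a\,p^{1/6}/M\big)\le\exp\big(2p^{-1/6}\big).
$$

For large $p$, the mixture is within total variation distance $0.05$ of $P_0$. Any level $0.05$ test thus has average power at most $0.1$ over the laws $P_{\mathbf h}$. ∎
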